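# The growth of FB and NR symmetric cone complementarity functions of several arguments

Claude

*Autonomous unpublished manuscript*

**Abstract** Bi, Pan and Chen (Optim Lett 6:153–162, 2012) proved that the Fischer–Burmeister (FB) and natural residual (NR) functions of two arguments have the same growth on every symmetric cone. We determine how far this extends to $k$ arguments lying in the cone. In a simple Euclidean Jordan algebra of rank $r$, the best constants for the Schatten $q$-norm have order $\min\{k,r\}^{1-1/q}$ in both directions. For the Euclidean norm, therefore, constants independent of the rank exist for each $k$, but they must grow like $\sqrt k$. More generally, we find the best constants for every symmetric norm up to absolute factors. For real or complex positive semidefinite matrices, we also obtain a linear error bound for mutual complementarity whose constant has the optimal order.

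**Keywords** Symmetric cone · FB and NR complementarity functions · Growth · Lower bound · Error bound

## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$; the definitions are collected in Sect. 2. For $k\ge2$, we call $x_1,\dots,x_k$ *mutually complementary* if

$$x_1,\dots,x_k\in\mathcal K,\qquad \langle x_i,x_j\rangle=0\quad\text{for all } i\ne j. \tag{1}$$

For $k=2$ this is the condition in the symmetric cone complementarity problem. For real numbers it says that at most one of $k$ nonnegative variables is nonzero. For positive semidefinite matrices it says that the ranges are pairwise orthogonal, which is the condition for $k$ quantum states to be perfectly distinguishable.

When $k=2$, the violation of (1) is usually measured by the NR function $x-(x-y)_+$ or by the FB function $x+y-(x^2+y^2)^{1/2}$. Among all common upper bounds of $x$ and $y$, the element $y+(x-y)_+$ has the least trace. So both functions extend to a tuple $\mathbf x=(x_1,\dots,x_k)$:

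$$\phi_{\rm NR}(\mathbf x):=\sum_{i=1}^k x_i-\operatorname{lub}(\mathbf x),\qquad \phi_{\rm FB}(\mathbf x):=\sum_{i=1}^k x_i-\Big(\sum_{i=1}^k x_i^2\Big)^{1/2}. \tag{2}$$

Here $\operatorname{lub}(\mathbf x)$ is the common upper bound of least trace. For matrices it is the Lagrange multiplier of the optimal state discrimination problem [1,8,13]. In general it is found by solving a semidefinite program, whereas $\phi_{\rm FB}$ needs only one square root.

On $\mathcal K^k$, each function in (2) vanishes exactly when (1) holds. We ask for the least constants $\kappa_1,\kappa_2$ such that

$$\|\phi_{\rm NR}(\mathbf x)\|\le\kappa_1\|\phi_{\rm FB}(\mathbf x)\|,\qquad \|\phi_{\rm FB}(\mathbf x)\|\le\kappa_2\|\phi_{\rm NR}(\mathbf x)\|\qquad\forall\,\mathbf x\in\mathcal K^k. \tag{3}$$

For $k\ge3$ the restriction to the cone cannot be dropped, even in $\mathbb R$: only $\phi_{\rm FB}$ vanishes at $(2,2,-1)$, and only $\phi_{\rm NR}$ vanishes at $(2,1,-1)$.

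For two real numbers, Tseng [10, Lemma 3.1] showed that $|\phi_{\rm FB}|$ lies between $(2-\sqrt2)|\phi_{\rm NR}|$ and $(2+\sqrt2)|\phi_{\rm NR}|$. Answering a question in [11], Bi, Pan and Chen [3] proved the same bounds in the Euclidean norm for any two elements of a Euclidean Jordan algebra. For arbitrarily many positive semidefinite matrices, Tyson's generalized Holevo–Curlander bounds [12] give

$$\tfrac12\operatorname{tr}\phi_{\rm NR}(\mathbf x)\le\operatorname{tr}\phi_{\rm FB}(\mathbf x)\le\operatorname{tr}\phi_{\rm NR}(\mathbf x). \tag{4}$$

None of these constants depends on the rank or on $k$, which suggests that (3) might hold with absolute constants. However, the values of the two functions need not lie in $\mathcal K$, and passing from (4) to the Euclidean norm costs a factor that depends on the rank. We know of no earlier rank-independent comparison in this norm for $k\ge3$.

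In this paper we construct examples which show that absolute constants are impossible, and we prove upper bounds which show that the examples are the worst possible up to absolute factors. For a simple algebra of rank $r$, both $\kappa_1$ and $\kappa_2$ have order $\sqrt{\min\{k,r\}}$ in the Euclidean norm. Theorem 3.1 gives their order for every symmetric norm. The numerical factors are not optimized, so the theorem does not recover $2\pm\sqrt2$ when $k=2$. The proof also yields a linear error bound for (1) over real or complex matrices (Theorem 3.2).

## 2 Preliminaries

We use [6] for Jordan algebras and [2] for matrix norms.

A Euclidean Jordan algebra is a finite dimensional real inner product space with a commutative bilinear product satisfying $x\circ(x^2\circ y)=x^2\circ(x\circ y)$, such that every map $L_x:y\mapsto x\circ y$ is self-adjoint. We denote its unit by $e$ and its rank by $r$. Each element has $r$ real eigenvalues, whose sum is $\operatorname{tr}x$. Functions such as $x_+$ and $x^{1/2}$ are defined through the spectral decomposition. We take $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and write $x\preceq y$ for $y-x\in\mathcal K$ and $x\prec y$ for $y-x\in\operatorname{int}\mathcal K$.

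We need three standard facts.

1. The map $Q_x=2L_x^2-L_{x^2}$ is self-adjoint and maps $\mathcal K$ into itself. Moreover $Q_xe=x^2$, and $Q_xx^{-1}=x$ for invertible $x$. For matrices, $Q_xy=xyx$ [6].
2. If $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $x\circ y=0$ and $L_xL_y=L_yL_x$ [7].
3. If $0\preceq x\preceq y$, then $x^{1/2}\preceq y^{1/2}$. If also $x\succ0$, then $y^{-1}\preceq x^{-1}$ [9].

**Theorem 2.1** ([6, Chap. V]) *Up to isomorphism, the simple Euclidean Jordan algebras are the algebras $\mathscr S_r,\mathscr H_r,\mathscr Q_r$ of $r\times r$ real, complex and quaternionic Hermitian matrices, the spin algebras $\mathscr L_n$ $(n\ge3)$ of rank two, and the algebra $\mathscr O_3$ of $3\times3$ octonionic Hermitian matrices.*

Since $\mathscr L_3\cong\mathscr S_2$, every simple algebra of rank $r$ contains a copy of $\mathscr S_r$ with the same unit and the same eigenvalues.

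Let $\sigma(x)$ list the absolute values of the eigenvalues of $x$ in nonincreasing order. We pad such lists with zeros when necessary. A *symmetric gauge* $g$ is a norm on $\mathbb R^r$ that is invariant under permutations and sign changes. It defines the *symmetric norm* $\|x\|_g=g(\sigma(x))$. Examples are the Schatten norms $\|x\|_q$, $1\le q\le\infty$, of which $\|x\|_2$ is the Euclidean norm, and the Ky Fan norms

$$\|x\|_{(n)}=\sigma_1(x)+\dots+\sigma_n(x).$$

By Ky Fan's dominance theorem, if $u,v$ are nonnegative nonincreasing vectors and no partial sum of $u$ exceeds the corresponding partial sum of $v$, then $g(u)\le g(v)$.

For a nonnegative nonincreasing $u\in\mathbb R^r$, let $\Sigma_ku$ be the vector of its consecutive block sums,

$$(\Sigma_ku)_j=u_{(j-1)k+1}+\dots+u_{jk}.$$

Our results are stated in terms of

$$\gamma_k(g):=\max\{g(\Sigma_ku):\ u_1\ge\dots\ge u_r\ge0,\ g(u)=1\}\ \ge 1. \tag{5}$$

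For the $\ell_q$-norm, Hölder's inequality gives $\gamma_k=\min\{k,r\}^{1-1/q}$. The maximum is attained by a vector with $\min\{k,r\}$ equal nonzero entries.

Finally, for a $k\times k$ block matrix $A$, let $\Delta(A)$ be its block diagonal part. We use the following properties of Ky Fan norms of Hermitian matrices freely:

- $\|\Delta(A)\|_{(n)}\le\|A\|_{(n)}$ and $\|T^*T\|_{(n)}=\|TT^*\|_{(n)}$;
- $\|TAT^*\|_{(n)}\le\|A\|_{(n)}$ for a contraction $T$, with equality for an isometry;
- $\|A\|_{(n)}\le\|B\|_{(n)}$ whenever $0\preceq A\preceq B$.

## 3 Main result

For a tuple $\mathbf x\in\mathcal K^k$ we write

$$s=\sum_i x_i,\qquad c=\Big(\sum_i x_i^2\Big)^{1/2},\qquad m=\operatorname{lub}(\mathbf x),\qquad d=c-m=\phi_{\rm NR}-\phi_{\rm FB}.$$

The upper bounds in (3) will follow from estimates of $d$ by each of the two functions. We begin with two lemmas. For matrices, part (a) of the first is the optimality condition of [8,13] (see also [1]), and part (c) is Tyson's inequality.

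**Lemma 3.1** *Let $\mathbf x\in\mathcal K^k$.*

(a) *There is a unique common upper bound $m$ of least trace. A common upper bound $m$ is this element if and only if there are $\pi_1,\dots,\pi_k\in\mathcal K$ with*

$$\sum_i\pi_i=e,\qquad \pi_i\circ(m-x_i)=0\quad(i=1,\dots,k). \tag{6}$$

(b) *We have $(c+m)\circ d=\sum_iQ_{x_i}(e-\pi_i)$ and $d\succeq0$.*

(c) *We have $\operatorname{tr}d\le\frac12\operatorname{tr}\phi_{\rm NR}$ and $\operatorname{tr}d\le\operatorname{tr}\phi_{\rm FB}$.*

*Proof* (a) The problem $\min\{\operatorname{tr}z: z\succeq x_i\ \forall i\}$ has the dual

$$\max\Big\{\sum_i\langle\pi_i,x_i\rangle:\ \pi_i\succeq0,\ \sum_i\pi_i=e\Big\}.$$

Both are strictly feasible, so both optima are attained and equal. Condition (6) is complementary slackness. For one fixed dual solution, every primal solution satisfies $m=\sum_i\pi_i\circ x_i$. This proves uniqueness.

(b) Put $z_i=m-x_i$. Then $z_i\circ\pi_i=0$, and $L_{z_i}$ commutes with $L_{\pi_i}$. Hence $Q_{z_i}\pi_i=0$ and

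$$Q_m\pi_i-Q_{x_i}\pi_i=2\big[x_i\circ(z_i\circ\pi_i)+z_i\circ(\pi_i\circ x_i)-\pi_i\circ(z_i\circ x_i)\big]+Q_{z_i}\pi_i=0.$$

Summation gives $m^2=\sum_iQ_{x_i}\pi_i$. Therefore

$$(c+m)\circ d=c^2-m^2=\sum_iQ_{x_i}(e-\pi_i)\succeq0.$$

Since $m\succeq0$, taking square roots gives $c\succeq m$.

(c) Replacing every $x_i$ by $x_i+\varepsilon e$ replaces $m$ by $m+\varepsilon e$. By continuity we may thus assume $x_i\succ0$. Let $a=c+m$. Since $a\succeq2x_i$, we have $Q_{x_i}a^{-1}\preceq\frac12x_i$. Part (b) gives

$$\operatorname{tr}d=\langle a^{-1},a\circ d\rangle=\sum_i\langle Q_{x_i}a^{-1},e-\pi_i\rangle\le\frac12\sum_i\langle x_i,e-\pi_i\rangle=\frac12\operatorname{tr}(s-m).$$

The second inequality follows because $\phi_{\rm NR}=\phi_{\rm FB}+d$. □

By (b) and (c), the two functions have the same zeros in $\mathcal K^k$. These are the solutions of $s^2=\sum_ix_i^2$, which by the trace and fact 2 are the tuples satisfying (1). By (a), both functions commute with direct sums and with unital embeddings of Jordan algebras. They are also unchanged when zero arguments are appended.

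**Lemma 3.2** *Let $n\ge1$.*

(a) *Every positive semidefinite $k\times k$ block matrix $A$ satisfies $\|A\|_{(n)}\le\|\Delta(A)\|_{(kn)}$.*

(b) *If $J,M,R$ are positive semidefinite matrices with $JM+MJ\preceq R$, then $\|J^{1/2}MJ^{1/2}\|_{(n)}\le\frac12\|R\|_{(n)}$.*

*Proof* Both facts are standard, and we include the short arguments.

(a) Let $E_i$ project onto the $i$th block. Since $A=\sum_iA^{1/2}E_iA^{1/2}$, we get

$$\|A\|_{(n)}\le\sum_i\|E_iAE_i\|_{(n)}\le\|\Delta(A)\|_{(kn)}.$$

(b) We may assume that $n$ is at most the size of the matrices. The matrices $JM$ and $J^{1/2}MJ^{1/2}$ have the same eigenvalues. Choose an orthonormal basis $(v_j)$ in which $JM$ is triangular with nonincreasing diagonal. Then

$$2\|J^{1/2}MJ^{1/2}\|_{(n)}=\sum_{j\le n}v_j^*(JM+MJ)v_j\le\|R\|_{(n)}. \qquad\square$$

The next two propositions bound the $n$ largest eigenvalues of $d$ by the $kn$ largest singular values of either function. As in Lemma 3.1(c), it is enough to prove them for positive definite $x_i$.

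**Proposition 3.1** *Let $\mathbb A=\mathscr H_r$. For all $\mathbf x\in\mathcal K^k$ and $1\le n\le r$,*

$$\|d\|_{(n)}\le2\,\|\phi_{\rm NR}(\mathbf x)\|_{(kn)}.$$

*Proof* Put $\tau=\|\phi_{\rm NR}\|_{(kn)}/n$. Positive definite matrices do not satisfy (1), so $\tau>0$. With $\pi_i$ as in (6), let

$$Z=\bigoplus_i x_i^{1/2}(I-\pi_i)x_i^{1/2}.$$

Let $T$ be the block matrix whose $(j,i)$ block is $\pi_j^{1/2}x_i^{1/2}$ for $j\ne i$ and zero for $j=i$. Then $\Delta(T^*T)=Z$. By (6), the $j$th diagonal block of $TT^*$ is

$$\pi_j^{1/2}(s-x_j)\pi_j^{1/2}=\pi_j^{1/2}\phi_{\rm NR}\,\pi_j^{1/2}.$$

The block column $(\pi_j^{1/2})_j$ is an isometry, so Lemma 3.2(a) gives

$$\|Z\|_{(n)}\le\|TT^*\|_{(n)}\le\|\Delta(TT^*)\|_{(kn)}\le\|\phi_{\rm NR}\|_{(kn)}=n\tau. \tag{7}$$

Suppose that $h$ of the $n$ largest eigenvalues of $d$ exceed $\tau$. Let $P$ be the orthogonal projection onto the span of $h$ corresponding orthonormal eigenvectors. Then

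$$\|d\|_{(n)}\le\operatorname{tr}(Pd)+(n-h)\tau. \tag{8}$$

Put $a=c+m$. Let $G$ be the inverse of $PaP$ on the range of $P$, extended by zero. The matrix $a^{1/2}Ga^{1/2}$ is an orthogonal projection of rank $h$, so $G\preceq a^{-1}$ and $\operatorname{tr}(Ga)=h$. Also $\tau G\preceq P$, because $PaP\succeq PdP\succeq\tau P$.

Let $B=\bigoplus_ix_i^{1/2}Gx_i^{1/2}$. From $a\succeq2m\succeq2x_i$ we obtain $0\preceq B\preceq\frac12I$ and

$$\operatorname{tr}B=\operatorname{tr}(Gm)+\operatorname{tr}(G\phi_{\rm NR})\le\frac h2+\frac{\|\phi_{\rm NR}\|_{(n)}}{\tau}\le\frac h2+n.$$

Since $P$ commutes with $d$, Lemma 3.1(b) yields

$$\operatorname{tr}(Pd)=\operatorname{tr}\big(G(a\circ d)\big)=\operatorname{tr}(BZ).$$

Let $\theta$ be the $n$th largest eigenvalue of $Z$. By (7), $0\le\theta\le\tau$. Hence

$$\operatorname{tr}(BZ)\le\frac12\operatorname{tr}(Z-\theta I)_++\theta\operatorname{tr}B\le\frac12\|Z\|_{(n)}+\frac{(n+h)\theta}{2}\le n\tau+\frac{h\tau}2.$$

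Together with (8), this gives $\|d\|_{(n)}\le2n\tau$. □

In the other direction we use the isometry $V$ defined below. It dilates the quadratically weighted measurement $c^{-1}x_i^2c^{-1}$ used in [12].

**Proposition 3.2** *Let $\mathbb A=\mathscr H_r$. For all $\mathbf x\in\mathcal K^k$ and $1\le n\le kr$,*

$$\|d\|_{(n)}\le7\,\|\phi_{\rm FB}(\mathbf x)\|_{(kn)}.$$

*Proof* **Step 1: block matrix identities.** Let $V$ be the block column with blocks $V_i=x_ic^{-1}$. Then $V^*V=I$. Define the $kr\times kr$ matrices

$$X=\bigoplus_ix_i,\qquad C=VcV^*,\qquad Y=X-C,\qquad F=V\phi_{\rm FB}V^*,\qquad D=VdV^*. \tag{9}$$

Put $\eta=\|F\|_{(kn)}=\|\phi_{\rm FB}\|_{(kn)}$.

The $(i,j)$ block of $C^2$ is $x_ix_j$, so $\Delta(C^2)=X^2$. Consequently

$$\Delta(Y^2)=X\Delta(Y)+\Delta(Y)X. \tag{10}$$

Next, $V^*X^{-1}V=c^{-1}sc^{-1}$ gives $CX^{-1}C=VsV^*=C+F$. Consequently

$$\Omega:=YX^{-1}Y=Y+F. \tag{11}$$

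Thus $C+\Omega=X+F$. Since $0\preceq d\preceq c$, it follows that

$$0\preceq\Omega\preceq X+F,\qquad 0\preceq D\preceq X+F. \tag{12}$$

Finally, $d\preceq c-x_i$ and

$$(x_i-x_ic^{-1}x_i)-V_i(c-x_i)V_i^*=(I-V_i)x_i(I-V_i)^*\succeq0.$$

Therefore

$$0\preceq\Delta(D)\preceq\Delta(Y). \tag{13}$$

**Step 2: a spectral cutoff.** Let $2\lambda\ge0$ be the $n$th largest eigenvalue of $Y_+$, so that

$$n\lambda+\tfrac12\operatorname{tr}(Y-2\lambda I)_+=\tfrac12\|Y_+\|_{(n)}\le\tfrac12\|Y\|_{(n)}. \tag{14}$$

Put $H=\big((I-\lambda X^{-1})_+\big)^{1/2}$ and $H_0=(I-H^2)^{1/2}$. These are block diagonal contractions, and $H_0XH_0\preceq\lambda I$.

Suppose $0\preceq A\preceq X+F$. Write $A=A^{1/2}H_0^2A^{1/2}+A^{1/2}H^2A^{1/2}$. By Lemma 3.2(a),

$$\|A\|_{(n)}\le\|H_0AH_0\|_{(n)}+\|HAH\|_{(n)}\le n\lambda+\eta+\|H\Delta(A)H\|_{(kn)}. \tag{15}$$

**Step 3: the part above the cutoff.** We claim that

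$$\|H\Delta(Y)H\|_{(kn)}\le\tfrac12\operatorname{tr}(Y-2\lambda I)_++\tfrac32\eta. \tag{16}$$

Let $E$ be the spectral projection of $X$ for $(\lambda,\infty)$, and set

$$S=X^{-1/2}E,\qquad J=(X-\lambda I)_+,\qquad M=S\Delta(Y)S\succeq0.$$

Then $H\Delta(Y)H=J^{1/2}MJ^{1/2}$. By (10),

$$JM+MJ=\Delta\big(S(Y^2-2\lambda Y)S\big).$$

Define $\omega:\mathbb R\to[0,1]$ by $\omega(t)=1$ for $t<0$, $\omega(t)=0$ for $0\le t\le2\lambda$, and $\omega(t)=1-2\lambda/t$ for $t>2\lambda$. For all real $t$,

$$t^2-2\lambda t\le t^2\omega(t)+2\lambda(-t)_+,\qquad t\,\omega(t)\le(t-2\lambda)_+.$$

Hence $JM+MJ\preceq\Delta(R_1+R_2)$, where

$$R_1=SY\omega(Y)YS,\qquad R_2=2\lambda S(-Y)_+S.$$

Put $K=\omega(Y)^{1/2}$. The matrix $R_1$ has the same eigenvalues as $KYS^2YK$. Since $S^2\preceq X^{-1}$, (11) gives

$$0\preceq KYS^2YK\preceq K(Y+F)K\preceq(Y-2\lambda I)_++KFK.$$

So $\|R_1\|_{(kn)}\le\operatorname{tr}(Y-2\lambda I)_++\eta$.

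By (11) we also have $-Y\preceq F$. Compressing this inequality to the negative spectral subspace of $Y$ gives $\|(-Y)_+\|_{(kn)}\le\eta$. As $\sqrt\lambda\,S$ is a contraction, $\|R_2\|_{(kn)}\le2\eta$. Lemma 3.2(b) now proves (16).

**Step 4: conclusion.** By (12), we may apply (15) to $A=\Omega$. Using $\Delta(\Omega)=\Delta(Y)+\Delta(F)$, (16) and (14), we get

$$\|\Omega\|_{(n)}\le\tfrac12\|Y\|_{(n)}+\tfrac72\eta.$$

But $\|Y\|_{(n)}\le\|\Omega\|_{(n)}+\eta$ by (11). Hence

$$\|Y\|_{(n)}\le9\,\|\phi_{\rm FB}\|_{(kn)}. \tag{17}$$

Now apply (15) to $A=D$. By (13), (16), (14) and (17),

$$\|d\|_{(n)}=\|D\|_{(n)}\le\tfrac12\|Y\|_{(n)}+\tfrac52\eta\le7\eta. \qquad\square$$

We turn to the examples. They start from the equiangular "pyramid" of vectors known in state discrimination [5]. We add one more matrix along the axis of the pyramid, and choose its weight so that one of the two functions vanishes on the axis.

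**Proposition 3.3** *Let $k\ge2$ and $1\le\ell\le k$. There are $k$-tuples $\mathbf x,\mathbf x'$ of real positive semidefinite $\ell\times\ell$ matrices such that*

$$\|\phi_{\rm FB}(\mathbf x)\|_\infty\ge\frac{\ell}{50}\|\phi_{\rm NR}(\mathbf x)\|_\infty>0,\qquad \|\phi_{\rm NR}(\mathbf x')\|_\infty\ge\frac{\ell}{50}\|\phi_{\rm FB}(\mathbf x')\|_\infty>0.$$

*Proof* We may append zero rows, columns and arguments. For $\ell\le2$, the scalars $x_1=x_2=1$ serve for both tuples, since $\phi_{\rm NR}=1$ and $\phi_{\rm FB}=2-\sqrt2$.

Let $\ell\ge3$ and $p=\ell-1$. Let $v_1,\dots,v_p$ be the standard basis of $\mathbb R^p$, and let $U$ be the orthogonal projection onto the span of $v_1+\dots+v_p$. Put

$$T=I-\tfrac12U,\qquad \alpha=v_i^{\mathsf T}Tv_i=1-\frac1{2p},\qquad \beta=v_i^{\mathsf T}T^2v_i=1-\frac3{4p}\ge\alpha^2.$$

For $0\le w\le\alpha/2$, define

$$x_i=Tv_iv_i^{\mathsf T}T\quad(1\le i\le p),\qquad x_{p+1}=wU.$$

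Then $s=T^2+wU$ and $c^2=\beta T^2+w^2U$.

The Cauchy–Schwarz inequality gives $x_i\preceq\alpha T$ for $i\le p$, and $w\le\alpha/2$ gives $x_{p+1}\preceq\alpha T$. Moreover $v_i^{\mathsf T}(\alpha T-x_i)v_i=0$ for $i\le p$. So (6) holds with $m=\alpha T$, $\pi_i=v_iv_i^{\mathsf T}$ and $\pi_{p+1}=0$. It follows that

$$\begin{aligned}
\phi_{\rm NR}&=\frac1{2p}(I-U)+\Big(\frac14+w-\frac\alpha2\Big)U,\\
\phi_{\rm FB}&=(1-\sqrt\beta)(I-U)+\Big(\frac14+w-\sqrt{\beta/4+w^2}\Big)U.
\end{aligned}$$

For $\mathbf x$, take $w=\alpha/2-1/4\ge1/8$. The coefficient of $U$ in $\phi_{\rm NR}$ vanishes, so $\|\phi_{\rm NR}(\mathbf x)\|_\infty=1/(2p)$. On the other hand,

$$\|\phi_{\rm FB}(\mathbf x)\|_\infty\ge\sqrt{\frac{\alpha^2}4+\frac1{64}}-\frac\alpha2\ge\frac{\sqrt{17}-4}8>\frac1{66}.$$

The ratio of the two norms is at least $p/33\ge\ell/50$.

For $\mathbf x'$, take $w=\frac38(1-1/p)\le\alpha/2$. Then $(1/4+w)^2=\beta/4+w^2$, and hence

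$$\phi_{\rm FB}(\mathbf x')=(1-\sqrt\beta)(I-U),\qquad \phi_{\rm NR}(\mathbf x')=\frac1{2p}(I-U)+\frac{p-1}{8p}U. \tag{18}$$

Since $0<1-\sqrt\beta\le1/(2p)$, the ratio is at least $(p-1)/4\ge\ell/12$. □

The three propositions together give the main theorem.

**Theorem 3.1** *Let $\mathbb A$ be a simple Euclidean Jordan algebra of rank $r$, let $k\ge2$, and let $g$ be a symmetric gauge on $\mathbb R^r$. The least constants in* (3) *for the norm $\|\cdot\|_g$ satisfy*

$$\frac{\gamma_k(g)}{50}\le\kappa_1\le1+7\gamma_k(g),\qquad \frac{\gamma_k(g)}{50}\le\kappa_2\le1+2\gamma_k(g).$$

*In particular, for the Schatten $q$-norm, $1\le q\le\infty$, both constants lie between $\frac1{50}\min\{k,r\}^{1-1/q}$ and $8\min\{k,r\}^{1-1/q}$.*

*Proof* We first show that, in every simple algebra,

$$\|d\|_{(n)}\le2\|\phi_{\rm NR}\|_{(kn)},\qquad \|d\|_{(n)}\le7\|\phi_{\rm FB}\|_{(kn)}\qquad(1\le n\le r). \tag{19}$$

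If $r\le3$, every $z\in\mathbb V$ satisfies $\operatorname{tr}z\le\frac32\|z\|_{(2)}\le\frac32\|z\|_{(kn)}$. Since $d\succeq0$, we have $\|d\|_{(n)}\le\operatorname{tr}d$, and (19) follows from Lemma 3.1(c).

If $r\ge4$, Theorem 2.1 leaves $\mathscr S_r$, $\mathscr H_r$ and $\mathscr Q_r$. Propositions 3.1 and 3.2 cover the first two. The standard unital embedding of $\mathscr Q_r$ in $\mathscr H_{2r}$ repeats each eigenvalue twice. So the same propositions, applied with $2n$ in place of $n$, cover $\mathscr Q_r$.

The $n$th partial sum of $\Sigma_k\sigma(z)$ is $\|z\|_{(kn)}$. Thus (19), Ky Fan's dominance theorem and (5) give

$$\|d\|_g\le2\gamma_k(g)\|\phi_{\rm NR}\|_g,\qquad \|d\|_g\le7\gamma_k(g)\|\phi_{\rm FB}\|_g.$$

The upper bounds follow from $\phi_{\rm NR}=\phi_{\rm FB}+d$.

For the lower bounds it suffices to work in the subalgebra $\mathscr S_r$. Let $u$ attain the maximum in (5). Split $\{1,\dots,r\}$ into consecutive blocks of size $k$, the last one possibly shorter. Let $\ell_j$ be the size of block $j$, and let $b_j=(\Sigma_ku)_j$.

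On block $j$, use the tuple $\mathbf x$ of Proposition 3.3 with $\ell=\ell_j$, scaled so that $\|\phi_{\rm NR}\|_\infty=b_j/\ell_j$. On that block, $\phi_{\rm FB}$ then has an eigenvalue of modulus at least $b_j/50$. Take the direct sum over $j$. Let $\bar u$ be obtained by averaging $u$ within each block. Since $g$ is convex, permutation invariant and monotone on nonnegative vectors,

$$\|\phi_{\rm NR}\|_g\le g(\bar u)\le g(u)=1,\qquad \|\phi_{\rm FB}\|_g\ge\frac{g(\Sigma_ku)}{50}=\frac{\gamma_k(g)}{50}.$$

This bounds $\kappa_2$ from below. The tuples $\mathbf x'$ bound $\kappa_1$ in the same way. □

*Remark 3.1* In a general Euclidean Jordan algebra, both functions act separately on the simple ideals. The statement on Schatten norms therefore remains valid with $r$ equal to the largest rank of a simple ideal. In particular, products of half-lines and second-order cones admit absolute constants in these norms.

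*Remark 3.2* The lower constant $2-\sqrt2$ of [3,10] already fails for three $2\times2$ matrices. Let $x_1,x_2,x_3$ project onto three lines in $\mathbb R^2$ at mutual angles $\pi/3$. Then $s=c^2=\frac32I$, and (6) holds with $m=I$ and $\pi_i=\frac23x_i$. Hence $\phi_{\rm FB}=(3-\sqrt6)\phi_{\rm NR}\neq0$, and $3-\sqrt6<2-\sqrt2$.

Estimate (17) also controls the distance to the solution set of (1). Define

$$\operatorname{dist}(\mathbf x):=\min\Big\{\Big(\sum_i\|x_i-y_i\|_2^2\Big)^{1/2}:\ y_1,\dots,y_k\text{ are mutually complementary}\Big\}.$$

**Theorem 3.2** *Let $\mathbb A=\mathscr S_r$ or $\mathscr H_r$, let $k\ge2$, and put $\ell=\min\{k,r\}$. Then*

$$\frac{\|\phi_{\rm FB}(\mathbf x)\|_2}{1+\sqrt k}\le\operatorname{dist}(\mathbf x)\le26\sqrt\ell\,\|\phi_{\rm FB}(\mathbf x)\|_2\qquad\forall\,\mathbf x\in\mathcal K^k.$$

*If $\ell\ge3$, the factor $26\sqrt\ell$ cannot be replaced by any number smaller than $\sqrt{\ell-2}/8$.*

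*Proof* Let $y_1,\dots,y_k$ be mutually complementary, and let $z$ be either $c$ or $m$. By Lemma 3.1(b), $z\succeq x_i$ for all $i$ and $\|z\|_2^2\le\sum_i\|x_i\|_2^2$. Hence

$$\Big\|z-\sum_iy_i\Big\|_2^2=\|z\|_2^2-2\sum_i\langle z,y_i\rangle+\sum_i\|y_i\|_2^2\le\sum_i\|x_i-y_i\|_2^2. \tag{20}$$

This is a $k$-argument form of the key estimate in [3]. Also $\|s-\sum_iy_i\|_2^2\le k\sum_i\|x_i-y_i\|_2^2$, and the left inequality of the theorem follows.

Applying (20) to both $c$ and $m$ gives $\|d\|_2\le2\operatorname{dist}(\mathbf x)$. For the tuple in (18), padded with zeros and with $p=\ell-1$, we therefore have

$$\operatorname{dist}(\mathbf x')\ge\frac{p-1}{16p},\qquad 0<\|\phi_{\rm FB}(\mathbf x')\|_2\le\frac{\sqrt{p-1}}{2p}.$$

This proves the last assertion.

For the right inequality, we may assume $x_i\succ0$ by continuity and use the notation (9). In the case $\mathscr S_r$, all the matrices below can be taken real. By (17) and Ky Fan's dominance theorem,

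$$\|Y\|_2\le9\sqrt\ell\,\|\phi_{\rm FB}\|_2.$$

Choose an orthonormal eigenbasis of $X$ in which each vector lies in a single block. Let $E$ project onto $r$ of these vectors with the largest eigenvalues, and put $X'=XE$. Both $E$ and $X'$ are block diagonal. Since $C$ has rank $r$, the Eckart–Young theorem gives $\|X-X'\|_2\le\|X-C\|_2$. Hence $\|C-X'\|_2\le2\|Y\|_2$.

The range of the $kr\times r$ matrix $X'Vc$ lies in the range of $E$. So it has a polar decomposition $X'Vc=W|X'Vc|$ with $W^*W=I$ and $WW^*=E$. Then

$$\operatorname{tr}(W^*X'Vc)=\operatorname{tr}|X'Vc|\ge\operatorname{tr}(V^*X'Vc)=\operatorname{tr}(X'C).$$

The matrices $VcW^*$ and $C$ have the same Frobenius norm, which we also denote by $\|\cdot\|_2$. It follows that

$$\|VcW^*-X'\|_2\le\|C-X'\|_2\le2\|Y\|_2. \tag{21}$$

Let $W_i$ be the blocks of $W$, and put $P_i=W_i^*W_i$. Then $\sum_iP_i=I$. Also $P_iP_j=0$ for $i\ne j$, because $WW^*$ is block diagonal. So the $P_i$ are mutually orthogonal projections.

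The $(i,j)$ block of $VcW^*$ is $x_iW_j^*$. Keeping only the off-diagonal blocks in (21) gives

$$\sum_i\|x_i(I-P_i)\|_2^2=\sum_{i\ne j}\|x_iW_j^*\|_2^2\le4\|Y\|_2^2.$$

The matrices $y_i=P_ix_iP_i$ are mutually complementary, and $\|x_i-y_i\|_2^2\le2\|x_i(I-P_i)\|_2^2$. Thus

$$\Big(\sum_i\|x_i-y_i\|_2^2\Big)^{1/2}\le2\sqrt2\,\|Y\|_2\le26\sqrt\ell\,\|\phi_{\rm FB}\|_2. \qquad\square$$

*Remark 3.3* Suppose in addition that $\sum_ix_i=I$. A theorem of de la Salle [4], applied to the trace, provides mutually orthogonal projections $P_i$ summing to $I$ with

$$\sum_i\|x_i-P_i\|_2^2\le9\operatorname{tr}\Big(I-\sum_ix_i^2\Big).$$

This estimate is independent of $k$, and it bounds the distance by the square root of the defect. The projections constructed above satisfy a bound that depends on $k$ but is linear in the defect. Indeed, $\sum_i\|P_i-y_i\|_2^2=\|I-\sum_iy_i\|_2^2$ and $\|\phi_{\rm FB}\|_2=\|I-c\|_2\le\|I-c^2\|_2$. So (20) and the last display of the proof give

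$$\Big(\sum_i\|x_i-P_i\|_2^2\Big)^{1/2}\le53\sqrt k\,\Big\|I-\sum_ix_i^2\Big\|_2.$$
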